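\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Narrowing a ReLU Network Costs Less than Quadratic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vardi, Yehudai and Shamir approximated every ReLU network of width $n$ and depth $L$ on $\R^d$ by a network of width $O(d)$ with $n^2L^2$ parameters, up to logarithmic factors. They asked whether the loss of a factor $L$ is necessary. We show that the quadratic dependence on $L$ is not optimal. For arbitrary real weights, $n^2L^{2-\Omega(1/\log n)}$ parameters suffice. For weights with logarithmically many bits, the lost factor drops from $L$ to $\min\{n,\ceil{\sqrt{L/n}}\}$. In particular $n^3L$ parameters suffice, which is optimal in $L$ up to logarithmic factors. Our networks have width $\max\{2d+1,5\}$, and we need no assumption on the conditioning of the target or on the density of the inputs.
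\end{abstract}

\section{Introduction}

Making a neural network shallow can increase its size exponentially \cite{ES,Tel}. Lu et al.\ \cite{Lu} asked whether making it narrow can be similarly expensive, and Vardi, Yehudai and Shamir \cite{VYS} proved that it cannot. Their theorem starts from a ReLU network of width $n$ and depth $L$, with weights in $[-B,B]$ and inputs in $[-A,A]^d$. It gives a network of width $\max\{5d,10\}$ with $O(n^2L^2\log(ABn/\epsilon))$ parameters, which is $\epsilon$-accurate with high probability under a given distribution of bounded density.

The target has $O(n^2L)$ parameters, so a factor $L$ is lost. The cause is precision. The Lipschitz constant of the target may be exponential in $L$, so each neuron is stored with order $L$ digits, and these digits are processed again in every layer. The same loss affects any bound of the form ``number of neurons times the logarithm of the Lipschitz constant''. It was suggested in \cite{VYS} that the factor might disappear for well-conditioned targets, and the general case was left open:

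\begin{quote}
\emph{Must the size of the narrow network grow quadratically with the depth of the target?}
\end{quote}

We show that it need not, however badly the target is conditioned.

\begin{theorem}[Informal]\label{thm:informal}
Let $\Net_0$ be a ReLU network of width $n$ and depth $L$, and let $\Dist$ be any distribution on a bounded subset of $\R^d$. There is a network of width $O(d)$ that is $\epsilon$-close to $\Net_0$ with probability more than $1-\delta$ over $\Dist$. Up to logarithmic factors, its number of parameters is at most
\begin{enumerate}
\item $n^2L^{2-\Omega(1/\log n)}$, if $\Net_0$ has arbitrary real weights (Theorem~\ref{thm:real});
\item $n^2L\cdot\min\{n,\ceil{\sqrt{L/n}}\}$, if its weights have logarithmically many bits (Theorem~\ref{thm:finite}).
\end{enumerate}
\end{theorem}

The first part needs no hypothesis beyond those of \cite{VYS}, and it lowers the exponent of $L$ below $2$ for every fixed width. The second part covers fixed-point weights. There the lost factor never exceeds $\ceil{L^{1/3}}$, and it stays below $n$ no matter how deep the target is. Linear dependence on $L$ is best possible (Proposition~\ref{prop:lower}).

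Both parts rest on one principle. Once we know which neurons are active in a block of layers, the block is a linear map, and the long numbers have to be updated only once for the whole block. So the task is to find the signs of the pre-activations without computing all their digits. Leading digits do not suffice, since a pre-activation may be the difference of two numbers that agree to many places. We prove that few such cancellations are essentially different from one another, and we pay for each of them only once.

\subsection*{Related Work}

\paragraph{Deep and narrow networks.}
The least width that permits universal approximation was studied in \cite{Lu,HS,Park,Kim}, and Hernandez and Zuazua \cite{HZ} give explicit depth and weight bounds at width $d+1$. These works approximate general functions, at a depth exponential in $d$. The closest work to ours is \cite{VYS}, which also contains variants with bounded weights and with width $\max\{d+2,10\}$, and an exact representation of depth exponential in $L$. Stier \cite{Stier} extends the two-layer case of that representation to a trade-off between width and depth. We know of no earlier narrow simulation of general deep targets whose size is subquadratic in $L$.

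\paragraph{Computing with few registers.}
Bit extraction goes back to \cite{BMM} and is the main tool of \cite{VYS}. Storing a bit string in one neuron in base four is due to Siegelmann and Sontag \cite{SS}; see \cite{BCCW} for recent uses at very small width. We evaluate circuits by the time-forward processing of \cite{Chiang}, and formulas by the three-register programs of Ben-Or and Cleve \cite{BC}.

\paragraph{Fast iteration of piecewise linear maps.}
Predicting many steps from a few digits and then applying them together is the idea behind the fast Euclidean algorithms of Lehmer \cite{Leh} and Sch\"onhage \cite{Sch}. Bell and Schleimer \cite{BS} adapted it to curves on surfaces. Those algorithms use the structure of their particular maps, whereas our layers are arbitrary. To handle cancellation we borrow a determinant exchange argument like that of \cite{AK}, a counting argument of Goemans (see \cite{Rad}), comparison by fingerprints and bisection \cite{KR,Nis}, and the indexing scheme of Fenwick \cite{Fen}.

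\section{Preliminaries}

Logarithms are in base $2$, and $\sigma(y)=\max\{0,y\}$. Both $\sigma$ and $\floor{\cdot}$ act on vectors coordinatewise. We write $\|\cdot\|$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. In formal statements $\tO(S)$ means $S(\log S)^{O(1)}$, and inside a proof the hidden logarithm is that of the final bound. All implied constants are absolute.

\subsubsection*{Neural Networks}
A network of \emph{depth} $L$ is a composition of $L$ affine maps with $\sigma$ applied between them, and it has a scalar output. Its \emph{width} is the maximum of the input dimension and the sizes of the hidden layers. As in \cite{VYS}, the \emph{number of parameters} counts every entry of every matrix and bias vector, including zeros. The word ``weight'' includes biases. A network has \emph{precision} $b\in\mathbb N$ if each weight is an integer multiple of $2^{-b}$ of absolute value at most $2^b$.

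\subsubsection*{The Target Network}
Throughout, $A,B,n,L,d$ are positive integers with $d\le n$, and $\epsilon,\delta\in(0,1/2)$. The target $\Net_0:[-A,A]^d\to\R$ has width $n$, depth $L$ and weights in $[-B,B]$, and $\Dist$ is any Borel probability measure on $[-A,A]^d$. A network $\Net$ \emph{approximates} $\Net_0$ if
\[
\Pr_{x\sim\Dist}\big[\,|\Net(x)-\Net_0(x)|\le\epsilon\,\big]>1-\delta .
\]
We put
\[
m=2n+1,\qquad G=mB,\qquad c=\ceil{\log(8AG^L/\epsilon)} .
\]
Thus $c=\Theta(L\log(2nB)+\log(A/\epsilon))$ is the working precision. Note that $c\ge L$ and $2^c\ge 8G\ge 8m$.

\subsubsection*{Results from Complexity Theory}
We use three classical facts.
\begin{itemize}
\item Multiplication and division with remainder of $h$-bit integers take time $\tO(h)$ on a multitape Turing machine \cite{SchS}.
\item The first $T$ steps of a fixed multitape Turing machine are simulated by a Boolean circuit with $O(T\log T)$ gates \cite{PF}.
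\item The $m\times m$ determinant has an arithmetic formula of depth $O(\log^2m)$, with integer constants and with additions and multiplications of fan-in two \cite{Ber}.
\end{itemize}

\section{The Quadratic Dependence on the Depth Is Not Optimal}\label{sec:real}

We begin with targets whose weights are arbitrary real numbers.

\begin{theorem}\label{thm:real}
There is an absolute constant $\gamma_0>0$ such that the following holds with $\gamma=\gamma_0/\log(2n+1)$. Every target $\Net_0$ is approximated by a network of width at most $\max\{2d+1,5\}$ whose number of parameters is at most
\[
\min\Big\{O\big(d^2c+nLc\big),\ \tO\big(n^2L^{1-\gamma}c\big)\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:real}. The first entry of the minimum is a baseline, obtained by spending $O(c)$ layers on each neuron. It is still quadratic in $L$. The second entry is the point of the theorem.

\subsection{Proof Intuition}

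\subsubsection*{Running a Circuit in Five Neurons}
After the input has been digitized, one neuron serves as a queue of bits, and a Boolean gate costs $O(1)$ layers. Three more neurons do exact arithmetic with constants of any length, at $O(1)$ layers per operation, and the fifth is scratch space. Long numbers become expensive only when we turn them into bits, at $O(1)$ layers per digit.

\subsubsection*{Skipping a Block of Layers}
Consider a block of $k$ layers with input $z$. Each pre-activation in it equals $\lambda\cdot z$, where the row vector $\lambda$ is determined by the earlier signs in the block. The entries of $\lambda$ have formulas of size $k^{O(\log n)}$ in these signs, and so do determinants of such rows. When $k$ is a small power of $L$, evaluating these formulas is cheaper than extracting $c$ digits.

\subsubsection*{Finding the Signs}
We keep a basis of earlier rows $\lambda_i$, and about $c/\sqrt k$ significant digits of each $\lambda_i\cdot z$. This confines $z$ to a parallelepiped. For a new row $\lambda$, we first try to read the sign of $\lambda\cdot z$ from the parallelepiped. If we cannot, we compute $\lambda\cdot z$ to full precision and exchange $\lambda$ into the basis. The volume then drops by a factor of about $2^{c/\sqrt k}$. Hence only $O(n\sqrt k)$ of the $O(nk)$ neurons in the block need full precision.

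\subsection{On the Number of Parameters in the Construction}

In our notation the bound of \cite{VYS} is at least of order $n^2Lc$, so the minimum in Theorem~\ref{thm:real} is never worse, up to a constant. The second entry beats the baseline once $L\ge n^{\Theta(\log n)}$, provided $\log c$ is at most a power of $\log L$. It is therefore a statement about very deep targets. The next section obtains a much larger gain, starting at $L\approx n$, for targets of finite precision.

\begin{remark}
The width $2d+1$ is used only to digitize the input coordinates in parallel. If they are digitized one at a time, Theorems~\ref{thm:real} and~\ref{thm:finite} hold with width $\max\{d+2,5\}$ and $O(d^3c)$ additional parameters.
\end{remark}

\section{Achieving Close to Linear Dependence on the Depth}\label{sec:finite}

Short weights do not shorten the activations: a target of constant precision can still produce numbers with order $L$ significant digits. Nevertheless, the factor $L$ can now be removed.

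\begin{theorem}\label{thm:finite}
Suppose that $\Net_0$ has precision $b$, and let $\bar b=b+\log\frac{nLA}{\epsilon\delta}$. Then $\Net_0$ is approximated by a network of width at most $\max\{2d+1,5\}$ whose number of parameters is
\[
\tO\Big(n^2L\,\bar b\cdot\min\big\{n,\ \ceil{\sqrt{L/n}}\big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Up to logarithmic factors and the factor $\bar b$, the size is $(nL)^{3/2}$ for $n\le L\le n^3$ and $n^3L$ beyond that range. This is below even the baseline $nL^2$ whenever $L\gg n$. Since $\min\{n,\sqrt{L/n}\}\le n^{1/3}(\sqrt{L/n})^{2/3}=L^{1/3}$, the lost factor is at most $\ceil{L^{1/3}}$.

\subsection{Proof Intuition}

After scaling, all numbers are integers. In a block of $k$ layers the rows $\lambda$ have entries of about $h=k\bar b$ bits. A counting argument shows that the leading digits of all the numbers $\lambda\cdot z$ lie in only $O(n)$ windows of $h$ consecutive positions, however long $z$ is. We do not know these windows in advance. We locate them by bisection, using residues modulo a random prime to test whether everything above a given position cancels.

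We organize the search in two ways. The first goes through the layers in order, uses blocks of all dyadic lengths, and stores each window once it has been computed. It gives the factor $n$. The second uses a single block length and goes through the digits from the most significant to the least. It gives the factor $\ceil{\sqrt{L/n}}$.

\subsection{On the Optimality of the Dependence on the Depth}

Telgarsky's counting argument \cite{Tel} shows that the exponent of $L$ cannot go below $1$.

\begin{proposition}\label{prop:lower}
Let $d=A=1$, let $\epsilon=\delta=1/8$, and let $\Dist$ be uniform on $[0,1]$. For each $L\ge2$ there is a target of width $2$, depth $L$ and precision $2$ such that every network approximating it has at least $L-3$ hidden neurons.
\end{proposition}

\begin{proof}
Take the $(L-1)$-fold composition of $y\mapsto2\sigma(y)-4\sigma(y-1/2)$. Its graph on $[0,1]$ consists of $2^{L-2}$ congruent teeth of height $1$. Suppose that an approximating network is affine on a tooth. On one half of that tooth the error is affine and varies by at least $1$, so it exceeds $1/8$ on at least $3/8$ of the tooth. This can happen for at most a third of the teeth. The network thus has at least $2^{L-3}$ affine pieces, while $U$ hidden neurons produce at most $2^U$ pieces.
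\end{proof}

\section{Discussion}

The extra factor $L$ in \cite{VYS} is not forced by the exponential Lipschitz constant of deep networks. It can be reduced for all real weights, and for short weights it can be replaced by a factor that does not grow with the depth.

We have not shown that order $n^2L$ parameters always suffice. For finite precision, the remaining gap is the factor $\min\{n,\ceil{\sqrt{L/n}}\}$. For real weights, our saving tends to zero in the exponent as $n$ grows, because the formulas we use for products of $k$ matrices have size $k^{O(\log n)}$. We do not know whether this is inherent. Finally, like the main construction of \cite{VYS}, ours uses very large weights, and we have not tried to bound them.

\begin{thebibliography}{99}\small
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.
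\bibitem{BMM} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8), 1998.
\bibitem{BS} M. C. Bell and S. Schleimer. The word problem for the mapping class group in quasi-linear time. arXiv:2511.02459, 2025.
\bibitem{BC} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21(1), 1992.
\bibitem{Ber} S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.}, 18(3), 1984.
\bibitem{BCCW} O. Bournez, J. Cohen, L. Cohen and A. Wurm. Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092, 2026.
\bibitem{Chiang} Y.-J. Chiang, M. Goodrich, E. Grove, R. Tamassia, D. Vengroff and J. Vitter. External-memory graph algorithms. \emph{SODA}, 1995.
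\bibitem{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{Fen} P. M. Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24(3), 1994.
\bibitem{HS} B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem{HZ} M. Hernandez and E. Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.
\bibitem{KR} R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. \emph{IBM J. Res. Dev.}, 31(2), 1987.
\bibitem{Kim} N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. arXiv:2309.10402, 2023.
\bibitem{Leh} D. H. Lehmer. Euclid's algorithm for large numbers. \emph{Amer. Math. Monthly}, 45(4), 1938.
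\bibitem{Lu} Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. \emph{NeurIPS}, 2017.
\bibitem{Nis} N. Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol.~1, 1993.
\bibitem{Park} S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. \emph{ICLR}, 2021.
\bibitem{PF} N. Pippenger and M. J. Fischer. Relations among complexity measures. \emph{J. ACM}, 26(2), 1979.
\bibitem{Rad} T. Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, Kluwer, 1998.
\bibitem{Sch} A. Sch\"onhage. Schnelle Berechnung von Kettenbruchentwicklungen. \emph{Acta Informatica}, 1, 1971.
\bibitem{SchS} A. Sch\"onhage and V. Strassen. Schnelle Multiplikation gro{\ss}er Zahlen. \emph{Computing}, 7, 1971.
\bibitem{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. Syst. Sci.}, 50(1), 1995.
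\bibitem{Stier} J. Stier. Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{VYS} G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. \emph{COLT}, 2022. arXiv:2202.03841.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:real}}\label{app:real}

\subsection{Rounding the data and the weights}

Put $z_0=(x,-x,1,0,\dots,0)\in\R^m$. Use $x=\sigma(x)-\sigma(-x)$, keep one coordinate equal to $1$ for the biases, and pad with zeros. The target then takes the form
\[
z_t=W_t\,\sigma(z_{t-1})\qquad(1\le t\le L),
\]
and $\Net_0(x)$ is the first coordinate of $z_L$. Each entry of the $m\times m$ matrix $W_t$ is $0$, $1$, or a weight of $\Net_0$ up to sign. In particular $\|W_t\|\le G$. Let $\hat z_0$ be defined like $z_0$ with $\hat x=2^{-c}\floor{2^cx}$ in place of $x$. Then $\|\hat z_0-z_0\|\le2^{-c}$.

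\begin{lemma}\label{lem:stable}
(i) If $\|\hat z_t-W_t\sigma(\hat z_{t-1})\|\le2^{-c}$ for $1\le t\le T$, where $T\le L$, then $\|\hat z_T-z_T\|\le\epsilon/4$ and $\|\hat z_T\|\le2^c$.

(ii) Rounding all weights towards zero to multiples of $2^{-3c}$ changes $\Net_0$ by at most $\epsilon/4$.
\end{lemma}

\begin{proof}
Since $\sigma$ is $1$-Lipschitz, the error in (i) is at most $2^{-c}(1+G+\dots+G^T)\le2^{1-c}G^L\le\epsilon/4$. Also $\|z_T\|\le AG^L\le2^c/8$, which gives the second claim. For (ii), the trajectory of the rounded network has norm at most $2^c$. It therefore makes an error of at most $m2^{-3c}2^c\le2^{-c}$ per layer, and the same estimate applies.
\end{proof}

\subsection{Running a circuit in five neurons}

A \emph{circuit} is an acyclic arrangement of gates whose wires carry bits. Fan-out is unrestricted, and constant wires are available. A NAND gate has cost $1$.

We also allow \emph{register gates}. Such a gate starts from $(R_1,R_2,R_3)=(1,0,0)$ and runs a fixed list of $\ell$ instructions
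\[
R_i\leftarrow R_i+\theta\beta R_j\qquad(i\ne j),
\]
where $\theta$ is a real constant and $\beta$ is an earlier wire. Let $v$ be the final value of $R_3$. The gate has one of two kinds of output.
\begin{itemize}
\item \emph{Integer output}, of cost $\ell+h$. If $0\le v<2^h$, it returns the $h$ binary digits of $\floor v$.
\item \emph{Floating output}, of cost $\ell+h+\log E$, for an integer $E\ge1$. If $v=0$, it reports this. If $2^{-E}\le|v|\le2^E$, it returns the sign of $v$, the exponent $\floor{\log|v|}$, and the $h$ leading binary digits of $|v|$.
\end{itemize}
Outside these ranges the output bits may be arbitrary, and we never rely on them. The cost of a circuit is the sum of the costs of its gates plus its number of output wires. Signed numbers are written in two's complement, so a number is a linear function of its bits.

\begin{lemma}\label{lem:compile}
Consider a circuit of cost $S$ that receives the binary digits of the integers $\floor{2^c(x_i+A)}$, $1\le i\le d$, and returns a number in fixed-point notation. There is a network of width $\max\{2d+1,5\}$ with $O(d^2c+S)$ parameters that returns the same number with probability more than $1-\delta/2$ over $x\sim\Dist$.
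\end{lemma}

\begin{proof}
We regard the neurons of a layer as registers. A \emph{step} applies an affine map to the registers and then applies $\sigma$ to some of them. Every register is a continuous, hence bounded, function of $x$ on the cube. A register can thus avoid $\sigma$ if we add a large constant and subtract it in the next layer. So a step costs one layer.

\emph{Comparison.} The function $\tau_\eta(y)=1-\sigma(1-\sigma(1+y/\eta))$ equals $1$ for $y\ge0$ and $0$ for $y\le-\eta$. It is computed in one scratch register $s$ in three steps. If $y$ ranges over a finite set, then for small $\eta$ it equals the indicator $[y\ge0]$.

\emph{Multiplication by a bit.} Suppose that $s\in\{0,1\}$ and $|R_j|\le M$. Perform the two updates
\[
R_i\leftarrow R_i-\theta Ms,\qquad s\leftarrow\sigma(R_j-M+2Ms)
\]
simultaneously, and then $R_i\leftarrow R_i+\theta s$. The net effect is to add $\theta sR_j$, with the original values, to $R_i$. This also works for $i=j$.

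\emph{The queue.} Evaluating the gates in order requires a fixed sequence of $O(S)$ reads of wires. Let $\beta_r$ be the wire needed by read number $r$. When the next read has number $r$, a register $Q$ holds $\sum4^{r-r'}\beta_{r'}$, summed over those $r'\ge r$ whose wire has already been produced. The terms with $r'>r$ add up to at most $1/3$. So we read $\beta_r$ by setting $s\leftarrow[Q\ge1]$, and then we set $Q\leftarrow4(Q-s)$. When a new wire is produced in $s$, we serve all of its future reads at once by adding a fixed multiple of $s$ to $Q$.

\emph{The input.} Start with $y_i=2^c(x_i+A)$ and $Q=0$. For $j$ going down from $c+\ceil{\log(2A+1)}-1$ to $0$, and for all $i$ in parallel, set $s_i\leftarrow\tau_\eta(y_i-2^j)$, subtract $2^js_i$ from $y_i$, and enter $s_i$ in the queue. This takes $O(c)$ steps on $2d+1$ registers. All digits are correct unless some $2^cx_i$ has fractional part in $(1-\eta,1)$. These events decrease to the empty set as $\eta\to0$, so we can make their probability less than $\delta/2$.

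\emph{The gates.} From now on we use only $Q,R_1,R_2,R_3,s$. When the digits are correct, these registers are functions of finitely many bits. Hence suitable constants $\eta$ and $M$ exist at every step. A NAND gate is the comparison $[1-\beta-\beta'\ge0]$, with the sum formed in $R_1$. An instruction of a register gate is one read and one multiplication by a bit.

For integer output, go through $j=h-1,\dots,0$, produce $s=[R_3\ge2^j]$, and subtract $2^js$ from $R_3$. For floating output, first produce the sign and replace $R_3$ by $2^E|R_3|$. The comparison $[R_3\ge1]$ detects zero. Next let $J=\ceil{\log(2E+1)}$. For $j=J-1,\dots,0$, produce $s=[R_3\ge2^{2^j}]$ and add $(2^{-2^j}-1)sR_3$ to $R_3$. These bits spell $E+\floor{\log|v|}$, and they leave $R_3$ in $[1,2)$. The leading digits are then extracted as for integer output.

Finally, read the output wires and accumulate their weighted sum in $R_1$. This part has $O(S)$ layers of width $5$.
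\end{proof}

The input digits are converted to $\hat z_0$ by $O(dc)$ Boolean gates, so we treat $\hat z_0$ as the input of our circuits.

\begin{lemma}\label{lem:matvec}
Let $M$ be an integer $m\times m$ matrix and let $y\in\Z^m$ be given on wires, with $\|y\|,\|My\|<2^H$. If $M$ is fixed, then $My$ can be computed at cost $O(mH)$. If $M$ is given on wires and has $h$-bit entries, the cost is $O(m^2h+mH)$.
\end{lemma}

\begin{proof}
We use Kronecker substitution. The $m(H+1)$ digits of
\[
v=\sum_{i=1}^m2^{(i-1)(H+1)}\big(2^H+(My)_i\big)
\]
list the numbers $2^H+(My)_i$ in disjoint fields, so one gate with integer output suffices. If $M$ is fixed, $v$ is an affine function of the $O(mH)$ bits of $y$, and each bit needs one instruction. Otherwise, treat the columns in turn. For column $j$, load $\sum_i2^{(i-1)(H+1)}M_{ij}$ into $R_2$ with $O(mh)$ instructions, add $y_jR_2$ to $R_3$ with $O(H)$ instructions, and undo the loading. One more instruction adds the constant term.
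\end{proof}

\begin{lemma}[Ben-Or and Cleve \cite{BC}]\label{lem:formula}
Let $\Phi$ be an arithmetic formula of fan-in two and depth $\Delta$ whose leaves are constants or wires. Some register gate with at most $4^\Delta$ instructions has $v=\Phi$.
\end{lemma}

\begin{proof}
By induction we implement $R_i\leftarrow R_i\pm\Phi R_j$, for any $i\ne j$, with the other registers restored. Leaves are single instructions, and sums are concatenations. For a product $\Psi\Psi'$, let $l$ be the third index. Perform $R_i\leftarrow R_i\mp\Psi R_l$, $R_l\leftarrow R_l+\Psi'R_j$, $R_i\leftarrow R_i\pm\Psi R_l$ and $R_l\leftarrow R_l-\Psi'R_j$.
\end{proof}

\subsection{Approximation of a block of layers}

\begin{lemma}\label{lem:block}
There is an absolute constant $C\ge1$ with the following property. Suppose that all weights are multiples of $2^{-3c}$, let $m^2\le k\le L$, and put $F=k^{C\log m}$. Let $V_1,\dots,V_{k'}$ be consecutive matrices among the $W_t$, with $k'\le k$. Then there is a circuit of cost
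\[
\tO\big(m^2\sqrt k\,(c+\sqrt kF)\big)
\]
that, given $z\in2^{-c}\Z^m$ with $\|z\|\le2^c$, returns the last vector $y_{k'}\in2^{-c}\Z^m$ of a sequence $y_0=z,y_1,\dots,y_{k'}$ satisfying $\|y_t-V_t\sigma(y_{t-1})\|\le2^{-c}$.
\end{lemma}

\begin{proof}
We choose diagonal zero-one matrices $D_0,\dots,D_{k'-1}$, one entry at a time. Put $P_0=I$ and $P_t=V_tD_{t-1}P_{t-1}$. The \emph{query} $(t,j)$ is the $j$th row $\lambda$ of $P_t$, for $t<k'$. Its \emph{answer} is the $j$th diagonal entry $\beta$ of $D_t$, and we require
\begin{equation}\label{eq:answer}
|\beta\,(\lambda\cdot z)-\sigma(\lambda\cdot z)|\le2^{-3c}.
\end{equation}
The at most $km$ queries are answered in lexicographic order. A row depends only on earlier answers, and it has $\ell_1$-norm at most $G^k\le2^c$.

\emph{Access to the rows.} We store a row by its name $(t,j)$, and we keep the entries of the $D_t$ on wires, with unanswered entries set to zero. Multiplying matrices along a balanced tree gives a formula of depth $O(\log k\log m)$ for each entry of each $P_t$. A name is decoded into indicator wires, and an entry of the named row is the sum of these indicators times the corresponding formulas. By \cite{Ber} and $k\ge m$, the determinant of $m$ named rows also has a formula of depth $O(\log k\log m)$.

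By Lemma~\ref{lem:formula}, for a suitable $C$, each such entry or determinant needs at most $F$ instructions. We also take $C$ so large that $F$ covers the decoding of names and the updating of answers. Nonzero values have absolute value between $2^{-3ckm}$ and $2^{cm}$. So we can obtain them with $H$ leading digits at cost $O(F+H+\log c)$.

In particular, with $H=O(c)$ we get the entries of a named row $\lambda$ to within $2^{-9c}$, and hence $\lambda\cdot z$ to within $m2^c2^{-9c}\le2^{-7c}$. We call this a \emph{full evaluation}. It costs $\tO(m(F+c))$.

\emph{The basis.} Let $h=\ceil{c/\sqrt k}+2$. Since $c\ge k\ge9$, we have $h\le c$. We maintain the names of linearly independent rows $\lambda_1,\dots,\lambda_m$, and integers $\mu_i,e_i$, such that
\begin{equation}\label{eq:basis}
|\lambda_i\cdot z-\mu_i2^{e_i}|\le2^{e_i},\qquad|\mu_i|\le4m2^h,\qquad e_i\ge-5c .
\end{equation}
Initially the $\lambda_i$ are the rows of $P_0$, with $\mu_i=0$ and $e_i=c$.

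\emph{An attempt.} Let $\lambda$ be the first unanswered query. Write $\lambda=\sum_i\alpha_i\lambda_i$ and $a_i=\alpha_i2^{e_i}$. By Cramer's rule, $m+1$ determinants with $h+O(\log m)$ leading digits give each $a_i$ with relative error at most $2^{-h}/(32m^2)$. If all $a_i$ vanish, then $\lambda=0$ and we answer $0$. Otherwise let $i_*$ index the approximation of largest absolute value, and let $2^e$ be the least power of two that is at least $6/5$ times that value. Then
\[
\max_i|a_i|\le2^e\le4|a_{i_*}| .
\]
Fixed-point arithmetic with $h+O(\log m)$ digits now gives an integer $\kappa$ with $|\kappa-2^{-e}\sum_ia_i\mu_i|\le1$. By (\ref{eq:basis}),
\[
|\lambda\cdot z-\kappa2^e|\le(m+1)2^e .
\]
If $|\kappa|>m+1$, then $\lambda\cdot z$ has the sign of $\kappa$, and we answer accordingly. Otherwise
\begin{equation}\label{eq:small}
|\lambda\cdot z|\le2(m+1)2^e .
\end{equation}
If moreover $e\le-4c$, this is at most $2^{-3c}$, and we answer $0$. In the remaining case the attempt \emph{misses}, and it changes nothing. An attempt costs $\tO(m(F+h))$.

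\emph{A repair.} After a miss, make a full evaluation $\tilde y$ of $\lambda\cdot z$ and answer $[\tilde y>0]$, which satisfies (\ref{eq:answer}). Replace $\lambda_{i_*}$ by $\lambda$, replace $e_{i_*}$ by $e-h$, and replace $\mu_{i_*}$ by an integer nearest to $2^{h-e}\tilde y$. The rows stay independent because $\alpha_{i_*}\ne0$. The conditions (\ref{eq:basis}) follow from (\ref{eq:small}) and $e-h>-5c$.

\emph{The number of repairs.} Consider
\[
\Omega=\frac{2^{e_1+\dots+e_m}}{|\det(\lambda_1,\dots,\lambda_m)|}.
\]
A repair multiplies the determinant by $\alpha_{i_*}$. It therefore multiplies $\Omega$ by $2^{e-h}/|a_{i_*}|\le2^{2-h}$. Initially $\Omega=2^{cm}$. The determinant never exceeds $2^{cm}$ in absolute value, so always $\Omega\ge2^{-6cm}$. Hence there are at most $7cm/(h-2)\le7m\sqrt k$ repairs. The same bounds give $\sum_ie_i\le2cm$, so $e_i\le7cm$. Thus all exponents have $O(\log c)$ bits, and a repair costs $\tO(m(F+c))$.

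\emph{A fixed schedule.} A circuit cannot branch, so we work in rounds. A round consists of $\ceil{\sqrt k}$ attempts and one repair, whose result is kept only if the last attempt missed. If any attempt in a round misses, then so does the last. So each round makes a repair, answers at least $\sqrt k$ queries, or finishes the queries. It follows that $\ceil{8m\sqrt k}+1$ rounds suffice, and results obtained after the last query are discarded. A round costs $\tO(m(c+\sqrt kF))$.

\emph{The output.} Put $y_t=P_tz$ for $t<k'$. Obtain $y_{k'}$ from full evaluations of the $m$ rows of $P_{k'}$, rounded to the nearest multiples of $2^{-c}$. By (\ref{eq:answer}),
\[
\|P_tz-V_t\sigma(P_{t-1}z)\|\le G2^{-3c}\le2^{-2c}.
\]
The last layer has an additional error of at most $2^{-7c}+2^{-c-1}$. All errors are therefore at most $2^{-c}$, and the total cost is as claimed.
\end{proof}

\subsection{Approximation of an entire network}

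\begin{proof}[Proof of Theorem~\ref{thm:real}]
By Lemma~\ref{lem:stable}(ii), at the price of an error $\epsilon/4$, we may assume that all weights are multiples of $2^{-3c}$.

For the first bound, compute $W_t\sigma(\hat z_{t-1})$ by Lemma~\ref{lem:matvec}, after scaling to integers, and drop the digits below $2^{-c}$ to get $\hat z_t$. By Lemma~\ref{lem:stable}(i) all numbers have $O(c)$ digits and the final error is at most $\epsilon/4$. The cost is $O(mLc)$, so Lemma~\ref{lem:compile} gives $O(d^2c+nLc)$ parameters.

For the second bound, let $\gamma_0=1/(4C)$ with $C$ from Lemma~\ref{lem:block}. If $L^\gamma\le m$, the second bound follows from the first. Otherwise put $k=\floor{L^{2\gamma}}$. Then $m^2\le k\le L$ and $F\le L^{1/2}$, so $\sqrt kF\le L\le c$. Apply Lemma~\ref{lem:block} to $\ceil{L/k}\le2L/k$ consecutive blocks. Lemma~\ref{lem:stable}(i) shows inductively that each block receives an input of norm at most $2^c$, and that the final error is at most $\epsilon/4$. The cost is
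\[
\tO\big((L/k)\,m^2\sqrt k\,c\big)=\tO\big(n^2L^{1-\gamma}c\big).
\]
Lemma~\ref{lem:compile} completes the proof, since $d\le n$.
\end{proof}

\section{Proofs from Section~\ref{sec:finite}}\label{app:finite}

\subsection{Passing to integers}

Take $B=2^b$ in the definition of $c$. In this appendix we replace $W_t$ by the integer matrix $2^bW_t$, and we put
\[
Z_0=2^c\hat z_0,\qquad Z_t=W_t\,\sigma(Z_{t-1}).
\]
By homogeneity and Lemma~\ref{lem:stable}(i), the first coordinate of $2^{-c-bL}Z_L$ is within $\epsilon/4$ of $\Net_0(x)$. Our goal is to compute $Z_L$ exactly.

Let $g$ be the least power of two exceeding a sufficiently large absolute constant times $\bar b$. Then $g\ge4$, $2^g\ge m$, and
\[
\|W_t\|\le2^{g-1},\qquad\|Z_0\|\le2^{Lg},\qquad\|Z_t\|\le2^{2Lg}.
\]
Let $D_t$ be the diagonal zero-one matrix that marks the positive coordinates of $Z_t$. Thus $Z_{t+1}=W_{t+1}D_tZ_t$.

Call an integer \emph{$H$-small} if it lies in $[-2^{H-1},2^{H-1})$. Our algorithms use a prime $q<2^g$ in the following \emph{test}. Given the residue of an integer $u$ modulo $q2^H$, the test returns the $H$-small integer in that residue class if there is one, and otherwise it reports that $u$ is not $H$-small.

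If $u$ is $H$-small, the test returns $u$. If it is not, let $u'$ be the $H$-small integer congruent to $u$ modulo $2^H$. The test then errs only if $q$ divides the nonzero integer $(u-u')/2^H$. The \emph{ideal run} of an algorithm is the run in which every test gets the correct answer. We analyze ideal runs first and choose $q$ at the end.

\subsection{Few scales can occur}

The next lemma adapts the counting argument of Goemans \cite{Rad} to larger coefficients and larger gaps.

\begin{lemma}\label{lem:scales}
Let $Z\in\R^m$, and let $h\ge2$ be an integer with $2^h\ge m$. The set
\[
\big\{\log|\lambda\cdot Z|\ :\ \lambda\in\Z^m,\ \|\lambda\|\le2^h,\ \lambda\cdot Z\ne0\big\}
\]
is covered by fewer than $5m$ intervals of length $h$.
\end{lemma}

\begin{proof}
Cover the set greedily from the left. If this uses at least $5m$ intervals, there are admissible vectors $\lambda_1,\dots,\lambda_{5m}$ with $|\lambda_{i+1}\cdot Z|\ge2^h|\lambda_i\cdot Z|>0$. For each $i$,
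\[
(2^h-1)\sum_{j<i}|\lambda_j\cdot Z|<|\lambda_i\cdot Z| .
\]
So the $2^{5mh}$ vectors $\sum_ia_i\lambda_i$ with $a_i\in\{0,\dots,2^h-1\}$ have distinct inner products with $Z$. They are integer vectors of norm less than $5m2^{2h}$, and there are at most $(10m2^{2h})^m$ of those. Hence $2^{3h}\le10m$, which contradicts $2^{3h}\ge16m$.
\end{proof}

\subsection{Searching layer by layer}

\begin{lemma}\label{lem:dyadic}
There is a circuit of cost $\tO(m^3Lg)$ whose ideal run computes $Z_L$ from $Z_0$.
\end{lemma}

\begin{proof}
We describe an algorithm for a multitape Turing machine, which receives the matrices $W_t$, the prime $q$ and the vector $Z_0$.

\emph{A tree on the layers.} Choose $r$ with $2^{r-1}\le L<2^r$. For $1\le t\le L$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and call $t^-=t-2^{\nu(t)}$ the \emph{parent} of $t$. Put $\nu(0)=r$ and $h_t=2^{\nu(t)}g$. Then $h_{t^-}\ge2h_t$. The subtree of $t$ consists of the indices $t'\le L$ with $t\le t'<t+2^{\nu(t)}$. For $t\ge1$ define
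\[
P_t=W_tD_{t-1}W_{t-1}D_{t-2}\cdots W_{t^-+1}D_{t^-}.
\]
Then $Z_t=P_tZ_{t^-}$ and $\|P_t\|\le2^{h_t-1}$.

\emph{Windows.} For each multiple $p$ of $h_t$, possibly negative, we define an integer vector $u_t(p)$. Let $u_0(p)=\floor{2^{-p}Z_0}$. For $t\ge1$, let $p'$ be the largest multiple of $h_{t^-}$ strictly below $p$, so that $h_t\le p-p'\le h_{t^-}$. Put
\[
u_t(p)=\big\lfloor2^{p'-p}P_t\,u_{t^-}(p')\big\rfloor .
\]
By induction,
\begin{equation}\label{eq:window}
\|u_t(p)-2^{-p}Z_t\|\le2,
\end{equation}
because the inherited error is at most $2^{-h_t}\cdot2^{h_t-1}\cdot2=1$ and the floor adds at most $1$.

The \emph{window} $(t,p)$ is the residue of $u_t(p)$ modulo $q2^{2h_t}$. Since $2h_t+(p-p')\le2h_{t^-}$, the number $2^{p-p'}q2^{2h_t}$ divides $q2^{2h_{t^-}}$. Hence the window $(t,p)$ is obtained from the window $(t^-,p')$ by multiplying by $P_t$, discarding the last $p-p'$ digits, and reducing.

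Each $t$ has a table of the windows computed so far. A request for $(t,p)$ first searches this table. If the window is absent, it is computed and stored. This takes one request to $t^-$, or a direct computation from $Z_0$ when $t=0$.

\emph{Finding a sign.} For $t=0,\dots,L-1$ in turn, we compute $P_t$ (when $t\ge1$) and then find $D_t$ as follows. Let $Y$ be a coordinate of $Z_t$, let $u(p)$ be the same coordinate of $u_t(p)$, and write $h=h_t$. Put $\rho=4h_0$, a power of two with $4Lg<\rho\le8Lg$.

Start with the interval $[-\rho,\rho]$. At each step, request the window at the midpoint $p$ and test whether $u(p)$ is $2h$-small. Keep the left half if it is, and the right half if it is not. Stop when the interval is $[p^*-h,p^*]$. By (\ref{eq:window}), $u(\rho)$ is $2h$-small. Therefore so is $u(p^*)$, and one more request and test return its value.

If $Y=0$, every $u(p)$ has absolute value at most $2$, and $p^*=-\rho+h$. If $Y\ne0$, then $u(-\rho)$ is not $2h$-small, and hence neither is $u(p^*-h)$. In that case (\ref{eq:window}) and $h\ge4$ give
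\begin{equation}\label{eq:pstar}
7<2^{-p^*}|Y|\le2^{2h}.
\end{equation}
In both cases, $Y>0$ if and only if $u(p^*)>2$. This determines $D_t$.

\emph{The number of windows.} We claim that only $O(m\log\rho)$ distinct windows are ever requested from the table of a given $t$. Each request originates in a search at some $t'$ in the subtree of $t$. The coordinate $Y$ examined by that search equals $\lambda\cdot Z_t$ for an integer vector $\lambda$ with $\|\lambda\|\le2^{h_t}$. By Lemma~\ref{lem:scales} and (\ref{eq:pstar}), there are at most $5m$ \emph{centers}, one of them $-\rho$, such that every such search ends at a position $p^*$ within $2h_t$ of a center.

Each position $p$ examined by a search is a multiple of $2^s$ at distance at most $2^s$ from its $p^*$, for some $0\le s\le\log\rho$. As the request travels from $t'$ to $t$, its position decreases by at most $h_t+h_t/2+\dots\le2h_t$. It thus arrives at a multiple of $h_t$ in $[p-2h_t,p]$.

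Fix a center and a value of $s$. If $2^s\ge h_t$, then $p$ is within $3\cdot2^s$ of the center. There are at most seven such $p$, and each leads to at most three windows. If $2^s<h_t$, the request arrives within $5h_t$ of the center, which leaves at most eleven windows. The claim follows.

\emph{Running time.} A window of $t$ has $O(mh_t)$ bits, so $P_t$ and the table of $t$ fit in $\tO(m^2h_t)$ cells. On one tape, reserve slots $i=0,\dots,r$ in this order. Slot $i$ holds the data of the most recent $t$ with $\nu(t)=i$. All ancestors of the current layer are then present, and the slot of $t$ lies within $\tO(m^2h_t)$ cells of the origin.

The table of $t$ receives $O(m\log\rho)$ requests from its own searches. It also receives one request for each new window of each of its at most $r$ children. By the claim, this is $\tO(m)$ requests in all. To each request we charge the head movements, the table search, and the computation that uses the returned window. At the root we also charge the direct computation of the window. This is time $\tO(m^2h_t)$ per request.

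If $\nu(t)=i$, the matrix $P_t$ is computed from the lower slots as
\[
P_t=W_tD_{t-1}\,P_{t-1}P_{t-2}P_{t-4}\cdots P_{t-2^{i-1}},
\]
with no factors $P$ when $i=0$. This takes time $\tO(m^3h_t)$. Since $\sum_th_t=O(Lg\log(2L))$, the total time is $\tO(m^3Lg)$. At the end we compute $P_L$, and we obtain $Z_L$ by applying the matrices along the path from $0$ to $L$ to $Z_0$. This takes time $\tO(m^2Lg)$.

Stop the machine at the time bound of the ideal run, convert it into a Boolean circuit by \cite{PF}, and fix the inputs $W_t$ and $q$.
\end{proof}

\subsection{Searching digit by digit}

\begin{lemma}\label{lem:topdown}
For $0\le a<a+k\le L$, there is a circuit of cost $\tO(m^2k^2g+mLg)$ whose ideal run computes $Z_{a+k}$ from $Z_a$.
\end{lemma}

\begin{proof}
Put $h=kg$, $\Delta=\ceil{2L/(km)}$ and $N=m\Delta$. Then $2Lg\le Nh\le2Lg+mh$. For each \emph{level} $p\in\{0,\dots,N\}$, define the trajectory of a truncated input by
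\[
y_0(p)=\floor{2^{-ph}Z_a},\qquad y_t(p)=W_{a+t}\,\sigma(y_{t-1}(p)).
\]
A \emph{neuron} is a pair $(t,j)$ with $0\le t<k$ and $1\le j\le m$. Write $Y$ and $y(p)$ for the $j$th coordinates of $Z_{a+t}$ and $y_t(p)$. Homogeneity and the bound on $\|W_t\|$ give
\begin{equation}\label{eq:level}
|y(p)-2^{-ph}Y|\le2^{h-1},\qquad y(0)=Y.
\end{equation}
We first tabulate the residues of all $y_0(p)$ modulo $q2^{4h}$. Horner's rule does this from the top level down at cost $\tO(Nmh)$.

\emph{The invariant.} We maintain a current level $p_0$ and a set of \emph{settled} neurons, whose signs are recorded. A level is \emph{quiet} if $|y(p)|<2^{2h}$ for every unsettled neuron. We require that $p_0$ is quiet, and that $|Y|>2^{p_0h+h}$ for every settled neuron. By (\ref{eq:level}), this holds with $p_0=N$ and nothing settled.

\emph{A trial.} For $p\le p_0$, a trial computes the vectors $y_t(p)$ modulo $q2^{4h}$, layer by layer. For a settled neuron, $y(p)$ has the recorded sign, by (\ref{eq:level}) and the invariant. For an unsettled neuron, test whether $y(p)$ is $4h$-small. If it is not, the level is not quiet, and the rest of the trial is ignored. If it is, we learn its value. In this way $\sigma$ can be applied to the residues, and the trial decides whether $p$ is quiet. By Lemma~\ref{lem:matvec}, it costs $\tO(kmh)$.

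If the level $p+1$ is quiet, then (\ref{eq:level}) shows that every unsettled neuron satisfies
\begin{equation}\label{eq:next}
\max\{|y(p)|,\ 2^{-ph}|Y|\}\le2^h(2^{2h}+2^{h-1})+2^{h-1}<2^{3h+1}.
\end{equation}
In this case the trial at $p$ returns the values $y(p)$ of all unsettled neurons.

\emph{A round.} Let $p_1=\max\{0,p_0-\Delta\}$. If $p_1$ is quiet, set $p_0\leftarrow p_1$. Otherwise, bisection between $p_1$ and $p_0$ finds a level $p$ that is not quiet while $p+1$ is quiet. This needs no monotonicity. Settle every unsettled neuron with $|y(p)|\ge2^{2h}$, record the sign of its $y(p)$, and set $p_0\leftarrow p$. By (\ref{eq:level}) and (\ref{eq:next}), each newly settled neuron has the correct sign and satisfies
\begin{equation}\label{eq:settled}
ph+h<\log|Y|<ph+4h .
\end{equation}
The invariant is preserved.

Rounds of the second kind settle at least one neuron each, at distinct levels $p$. Every $Y$ equals $\lambda\cdot Z_a$ for an integer vector $\lambda$ with $\|\lambda\|\le2^h$. By (\ref{eq:settled}), each interval from Lemma~\ref{lem:scales} accounts for at most four such levels. So there are at most $20m$ rounds of the second kind. After $m$ rounds of the first kind we have $p_0=0$. Hence $21m$ rounds bring us to the quiet level $0$, where a last trial gives the exact values of all unsettled neurons. We then know $D_a,\dots,D_{a+k-1}$. Each round is padded to $O(\log(2\Delta))$ trials, so all trials together cost $\tO(m^2kh)$.

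\emph{Access to the table.} We must supply the residues of $y_0(p)$ without passing over the whole table in every round. We use nested buffers, as in oblivious tape simulations \cite{PF}. Number the rounds from $0$, and let $I=\ceil{\log(21m)}$. For $0\le i\le I$, buffer $i$ is refreshed before each round whose number is divisible by $2^i$, larger buffers first. It then holds the table entries for the levels from $p_0-2^i\Delta$ to $p_0$, with zeros for negative levels. Buffer $I$ is filled only once, with the whole table.

The level $p_0$ falls by at most $\Delta$ per round. When buffer $i<I$ is refreshed, buffer $i+1$ is at most $2^i$ rounds old, so it contains the required entries. A shifting circuit extracts them at cost $\tO(2^i\Delta mh)$. The trials of a round select their entries from buffer $0$, at cost $\tO(\Delta mh)$ each. The total cost of access is $\tO(m^2\Delta h)=\tO(Nmh)$.

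\emph{The output.} Compute $P=W_{a+k}D_{a+k-1}\cdots W_{a+1}D_a$ one column at a time. Its entries have $O(h)$ bits, so the first part of Lemma~\ref{lem:matvec} does this at cost $O(m^2kh)$. The second part gives $Z_{a+k}=PZ_a$ at cost $O(m^2h+mLg)$. Adding all costs and using $Nh\le2Lg+mh$ proves the lemma.
\end{proof}

\subsection{Approximation of an entire network}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $k=\ceil{\sqrt{L/n}}$, and apply Lemma~\ref{lem:topdown} to $\ceil{L/k}\le2L/k$ consecutive blocks of at most $k$ layers. Since $mL=O(m^2k^2)$, the total cost is $\tO(m^2Lkg)$. Choose the cheaper of this circuit and the one from Lemma~\ref{lem:dyadic}. Its cost is $\tO(n^2L\bar b\min\{n,k\})$.

It remains to choose $q$. Fix $Z_0$. In either algorithm, the ideal run uses the results of at most $(mLg)^{O(1)}$ tests. The tested integers have $O(Lg)$ bits, and they do not depend on $q$, although their residues do. The actual run can depart from the ideal run only if $q$ divides one of the associated nonzero integers $(u-u')/2^H$. Each of these has $O(Lg)$ prime factors. So at most $(mLg)^{O(1)}$ primes are bad for $Z_0$.

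By Chebyshev's estimate there are $\Omega(2^g/g)$ primes below $2^g$. Since $g$ is at least a large constant times $\log(mL/\delta)$, a uniformly random one is bad for $Z_0$ with probability at most $\delta/2$. Averaging over $x\sim\Dist$, some fixed prime $q$ is bad with probability at most $\delta/2$.

Build this prime into the circuit, let the circuit return the first coordinate of $2^{-c-bL}Z_L$, and apply Lemma~\ref{lem:compile}. With probability more than $1-\delta$, the resulting network is within $\epsilon/4$ of $\Net_0(x)$. Its width is $\max\{2d+1,5\}$. The additional $O(d^2c)$ parameters are $O(n^2L\bar b)$, which is within the stated bound.
\end{proof}

\end{document}
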